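# The Power of Randomization for Finding Local Minima in a Lattice

Claude

*Autonomous unpublished manuscript*

Beimel, Geller, and Kushilevitz showed that randomization saves only a factor of two in the number of membership queries needed to find a local minimum of a boolean function in the boolean lattice. We ask how much it can save in other lattices, and we determine the answer up to a constant factor. On the negative side, if deterministic algorithms need $D$ queries in a finite lattice (or in any directed acyclic graph), then bounded-error randomized algorithms need $\Omega(\sqrt{D\log\log D})$ queries. On the positive side, we construct lattices in which $O(\sqrt{D\log\log D})$ expected queries suffice, with no error. The same gap occurs for concept classes over the boolean lattice. For quantum algorithms the corresponding answer is $D^{1/3}$, up to a logarithmic factor.

## 1. INTRODUCTION

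Several exact learning algorithms [4, 8] repeatedly solve the following problem. Given a point $u_0$ of a lattice with $f(u_0)=1$, and a membership oracle for $f$, find a *local minimum* below $u_0$: a point at which $f$ is 1, and at all of whose sons $f$ is 0. The obvious procedure is descent:

```
While the current point has a son on which f is 1, move to that son.
```

Beimel, Geller, and Kushilevitz [5] proved that descent is essentially optimal in $\{0,1\}^n$. Deterministic algorithms need about $n^2/2$ queries, and zero-error randomized algorithms need about $n^2/4$. The whole saving comes from scanning the sons in random order.

Their proof uses the symmetry of the boolean lattice. In other lattices randomness has a second use, which goes back to Aldous [2]:

```
Query a random sample of points.
Start the descent from the lowest sampled point on which f is 1.
```

We ask how much can be saved, by this or any other method, in an arbitrary lattice. Let $D$, $R$, and $Q$ be the deterministic, randomized, and quantum query complexities. For general search problems $D$ is not bounded by any function of $R$ [18].

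Our main result is that in every finite lattice

$$R=\Omega\big(\sqrt{D\log\log D}\big).$$

The constant is absolute: it does not depend on the size or height of the lattice, or on the number of sons. As in [5], the hard functions are those that are 1 exactly on a path.

We also show that this bound is attained. There are lattices with $D=\Theta(n)$ in which sampling from a suitable subset finds a local minimum with $O(\sqrt{n\log\log n})$ expected queries. For quantum algorithms we prove that $D=O(Q^3\log Q)$ always holds, while the same lattices have $D=\Omega(Q^3/\log\log Q)$. Thus the quantum exponent is also exact, but we leave the logarithmic factor open.

*Related Work.* On a directed acyclic graph, our problem is the search problem of the pebbling formula. Chan [9] identified its deterministic complexity with the reversible pebbling number (see also [10]). Randomized lower bounds were proved for particular graphs: $\Omega(\sqrt h)$ for the pyramid of height $h$ by Huynh and Nordström [16], and $\Omega(\sqrt N)$ for certain $N$-vertex graphs by Göös and Pitassi [14]. The latter authors remark that deterministic measures such as the pebbling number do not seem to translate immediately into randomized lower bounds. Our theorem gives the optimal translation; we know of no earlier polynomial bound valid for all graphs. In the other direction, Aldous's algorithm on the graphs of Paul, Tarjan, and Celoni [19] gives the weaker separation $R=O(\sqrt{D\log D})$.

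For *real-valued* functions on *undirected* graphs, Santha and Szegedy [20] proved that the three complexities are polynomially related; see also [1, 7]. Their argument uses separators, which do not govern our problem. For example, a bounded-degree bipartite expander, directed from one side to the other, has $D=O(1)$.

Our proofs borrow ball growing from Leighton and Rao [17], the splitting of a graph into upper and lower halves from [15, 12], and the hybrid argument from [6]. The separation uses the local expanders and "good" vertices of Erdős, Graham, and Szemerédi [13] (see also [3]).

*Organization.* Section 2 contains the definitions. Section 3 proves the structural lemma behind both lower bounds. Sections 4 and 5 treat randomized and quantum algorithms, and Section 6 presents the separation. Appendix A proves the lemma responsible for the factor $\log\log D$.

## 2. PRELIMINARIES

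Let $G=(V,E)$ be a finite directed acyclic graph. If $(u,x)\in E$, then $x$ is a *son* of $u$. A lattice is identified with its Hasse diagram, directed downwards. We fix a linear order of $V$ in which parents precede their sons. Logarithms are to base 2.

An algorithm gets a vertex $u_0$ and an oracle for $f:V\to\{0,1\}$ with $f(u_0)=1$. It must output a local minimum of $f$ reachable from $u_0$. The deterministic query complexity of this task is $D(G,u_0)$, and $D(G)$ is its maximum over $u_0$. We define $R(G)$ and $Q(G)$ likewise, for randomized and quantum algorithms that succeed with probability at least $2/3$. By Markov's inequality, lower bounds on $R$ also apply, up to a constant, to the expected cost of zero-error algorithms.

A *path function* is the indicator function of a path starting at $u_0$. Its only local minimum is the end of the path.

A set $X\subseteq V$ is *rooted* if one of its vertices, the root, reaches all the others by paths inside $X$. We write $X^-$ for $X$ without its root, and $X_z$ for the set of vertices reachable from $z$ inside $X$. Let $d(X)$ be the deterministic complexity of the problem in the subgraph induced by $X$, starting from the root.

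A *weight function* is a map $w:V\to\mathbb R_{\ge0}$. We write $w(Y)=\sum_{x\in Y}w(x)$ and $|w|=w(V)$. The weight $w(p)$ of a path $p$ is the total weight of its vertices *other than the first*. The least weight of a path from $u$ to $x$ is $\mathrm{dist}_w(u,x)$, which is $\infty$ if there is no such path.

## 3. TIGHT SETS

Our adversary weighs each vertex by the probability that it has been queried. It then looks for a part of the graph that is both light and hard. In this section we show that the best such part has a small radius.

DEFINITION 3.1. The *potential* of a rooted set $X$ is $\phi_w(X)=d(X)-w(X^-)$. The set is *$w$-tight* if none of its rooted subsets has larger potential. To *tighten* $X$ with respect to $w$ is to replace it by a rooted subset of maximum potential; the result is $w$-tight.

LEMMA 3.1. *Let $X$ be rooted, let $z_1,\dots,z_s\in X^-$, and let $X'$ be the set of vertices reachable from the root inside $X\setminus\{z_1,\dots,z_s\}$. Then*

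$$d(X)\le\max\Big\{s+d(X'),\ \max_i\big(i+d(X_{z_i})\big)\Big\}.$$

*Proof.* Query $z_1,z_2,\dots$ in turn. At the first $i$ with $f(z_i)=1$, solve the problem in $X_{z_i}$. If there is no such $i$, solve it in $X'$. In both cases the result is a local minimum in $X$. ∎

LEMMA 3.2. *Let $X$ be $w$-tight, with $w(X^-)\le W$ and $W\ge1$. Then every $x\in X^-$ has $w(x)\le1$, and is reached from the root by a path inside $X$ of weight at most $4\log W+6$.*

*Proof.* Let $\mathrm{rank}(x)$ be the total weight of the vertices of $X^-$ up to and including $x$ in the fixed order. In the notation of Lemma 3.1, tightness gives

$$d(X_z)\le d(X)-\mathrm{rank}(z),\qquad d(X')\le d(X)-w(X\setminus X').$$

Hence every sequence $z_1,\dots,z_s$ satisfies

$$s\ge w(X\setminus X')\quad\text{or}\quad \mathrm{rank}(z_i)\le i\ \text{ for some } i. \tag{1}$$

Taking $s=1$ proves the first assertion.

Let $\delta(x)$ be the distance from the root to $x$ inside $X$. For $0<\theta\le\max_x\delta(x)$ define

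$$Z_\theta=\{x\in X^-:\ \delta(x)-w(x)<\theta\le\delta(x)\}.$$

On any path from the root, the first vertex with $\delta\ge\theta$ lies in $Z_\theta$. So $Z_\theta$ is nonempty, and it cuts off all vertices with $\delta\ge\theta$. Put $s(\theta)=|Z_\theta|$ and $t(\theta)=\int_\theta^{\max\delta}s$. Each $x$ belongs to $Z_\theta$ for an interval of values $\theta$ of length $w(x)$. Therefore $t(\theta)\le W$, and the weight cut off by $Z_\theta$ is at least $t(\theta)$.

List $Z_\theta$ as $z_1,z_2,\dots$ in the fixed order. Call $\theta$ *crowded* if $\mathrm{rank}(z_i)\le i$ for some $i\le W$. In that case, for $j=\lceil\log i\rceil$, the set $Z_\theta$ contains at least $2^{j-1}$ vertices of rank at most $2^j$. All vertices of rank at most $2^j$ together weigh at most $2^j$, so each $j$ accounts for a set of values $\theta$ of measure at most 2. Thus the crowded values have measure at most $2\log W+4$.

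For any other $\theta$, (1) gives $s(\theta)\ge t(\theta)$; note that if its second alternative holds with $i>W$, then $s(\theta)>W$. Since also $s(\theta)\ge1$, the nonincreasing function $\ln(1+t)$ decreases there at rate $s/(1+t)\ge1/2$. These values therefore have measure at most $2\ln(1+W)\le2\log W+2$. ∎

## 4. THE LOWER BOUND FOR RANDOMIZED ALGORITHMS

THEOREM 4.1. *Suppose that a randomized algorithm makes at most $q\ge4$ queries and finds the local minimum of every path function starting at $u_0$ with probability at least $2/3$. Then*

$$D(G,u_0)=O\big(q^2/\log\log q\big).$$

*Consequently, $R(G)=\Omega\big(\sqrt{D(G)\log\log D(G)}\big)$.*

As in [5], the bound applies to every concept class that contains the path functions.

### 4.1. The Adversary's Strategy

The adversary extends a path while it simulates the algorithm on all random strings at once. It must avoid the vertices that many of the simulations have already queried. By Lemma 3.2, it can move from one tight set to the next along a path of logarithmic weight. To make good use of this move, it should answer many queries at a comparable cost before tightening again. The following game captures this task. The function $w$ represents old queries, and the functions $z_i$ represent recent ones.

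DEFINITION 4.1. Let $\ell$ be a positive integer, $B=2^\ell$, $H$ a rooted set, and $w$ a weight function. The adversary builds a path in $H$ from the root, in consecutive pieces $p_1,\dots,p_{\ell+1}$; a piece may have no edges. Let $z_0=0$.

- In round $i=1,\dots,\ell$, an opponent announces a weight function $z_i\ge z_{i-1}$ with $|z_i|\le\ell^4$. The adversary then chooses $p_i$.
- After round $\ell$, the adversary names a rooted set $X\subseteq H$ with $d(X)\ge d(H)-2B$. The opponent picks a vertex of $X$, and $p_{\ell+1}$ must end there.

The *cost* of the play is $\sum_{i=1}^{\ell+1}(w+z_{i-1})(p_i)$.

LEMMA 4.1. *Let $\ell$ exceed a suitable absolute constant. If $H$ is $2w$-tight and $|w|\le B^3/2$, then the adversary has a strategy whose cost is always at most $5000\ell$.*

We prove the lemma in Appendix A. It says that a round costs $O(1)$ on average, although the opponent may add $\mathrm{poly}(\ell)$ weight in each round. That much weight covers the whole decision tree of the next $\log\ell$ queries, which is the source of the factor $\log\log D$.

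### 4.2. The Lower Bound Proof

*Proof of Theorem 4.1.* We may assume that $q$ is large. Let $B=2^\ell$ be the least power of two that is at least $10^5q/\log\log q$, and put

$$T=\lfloor\log\ell\rfloor,\qquad m=\lceil 2q/(\ell T)\rceil.$$

Since $T=(1+o(1))\log\log q$, we have $5000\ell m+1\le B/8$. We shall prove that

$$D(G,u_0)\le 2mB(\ell T+1), \tag{2}$$

which is $O(qB)$, as required. Suppose that (2) fails.

The construction has $m$ phases. It maintains a weight function $w$, a $2w$-tight set $H$, and a path from $u_0$ to the root of $H$. None of these depends on the algorithm's random string. For each random string it also maintains a *committed* transcript of queries and answers.

Initially $w=0$, the transcripts are empty, and $H$ is obtained by tightening $V_{u_0}$. Thus $\phi_{2w}(H)\ge D(G,u_0)$. The initial path is arbitrary.

In each phase the adversary follows Lemma 4.1, and we specify the opponent. For every random string, start a *tentative* run from its committed transcript. In round $i$, let $A_i$ be the set of vertices that this run could query in its next $T$ steps, under any answers. Then $|A_i|<2^T\le\ell$. The opponent announces

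$$z_i(x)=z_{i-1}(x)+\ell^2\Pr[x\in A_i],$$

where the probability is over the random string. This is legal, since $|z_i|\le\ell^4$. Once $p_i$ is chosen, advance each tentative run by $T$ queries, or until it halts. Answer 1 exactly on the path built so far.

After round $\ell$ the adversary names $X$. Define

$$w'(x)=w(x)+B\cdot\Pr[\text{the tentative run queried } x \text{ in this phase}].$$

Tighten $X$ with respect to $2w'$, obtaining $H'$. The opponent picks the root of $H'$, and $p_{\ell+1}$ leads there. For each random string, commit the tentative run if all its answers in this phase agree with the path as it now stands. Otherwise discard it. The next phase uses $w'$ and $H'$.

A phase adds at most $B\ell T$ to $|w|$, so $|w|\le mB\ell T\le B^3/2$ throughout. Moreover,

$$\phi_{2w'}(H')\ge\phi_{2w'}(X)\ge\phi_{2w}(H)-2B-2B\ell T.$$

Since (2) fails, the final set $H$ has $d(H)>0$. Its root therefore has a son $x^*\in H$, and Lemma 3.2 gives $w(x^*)\le1$. Let $f$ be the function of the final path, and let $f^*$ be the function of that path extended by $x^*$. These two functions have different local minima. We bound the probabilities of two bad events.

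First, a tentative run is discarded only if a vertex that it queried in some round $i$ is added to the path by a piece $p_j$ with $j>i$. In a given phase this has probability at most

$$\ell^{-2}\sum_j z_{j-1}(p_j)\le5000/\ell.$$

By Markov's inequality, the probability that more than $m/2$ runs are discarded is at most $1/8$. Otherwise the committed transcript is a complete execution, because $(m/2)\ell T\ge q$.

Second, a committed answer disagrees with $f$ or $f^*$ only if its vertex is $x^*$ or is added to the path in a later phase. At the start of any phase, $w(x)/B$ bounds the probability that $x$ appears in the committed transcript. The vertices added during that phase have $w$-weight at most $5000\ell$. So the probability of a disagreement is at most $(5000\ell m+1)/B\le1/8$.

Hence, with probability at least $3/4$, the algorithm gives the same output on $f$ and $f^*$. Its two success probabilities then sum to at most $5/4<4/3$, a contradiction. ∎

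## 5. THE LOWER BOUND FOR QUANTUM ALGORITHMS

For quantum algorithms we use only Lemma 3.2, and tighten once per query.

THEOREM 5.1. *If a quantum algorithm with $q\ge2$ queries finds the local minimum of every path function starting at $u_0$ with probability at least $2/3$, then $D(G,u_0)=O(q^3\log q)$.*

*Proof.* Let $K=Cq^2\log q$ for a large constant $C$, and let $\rho=4\log(Kq)+6$. Suppose that $D(G,u_0)>Kq$. Start with $w_0=0$, a tightening $H_0$ of $V_{u_0}$, and a path from $u_0$ to its root.

We define a hybrid run in which query $t$ is answered by a path function $f_t$. Given $f_1,\dots,f_{t-1}$, let $\alpha_t(x)$ be the squared norm of the part of the state that queries $x$ at step $t$. Put $w_t=w_{t-1}+K\alpha_t$, and tighten $H_{t-1}$ with respect to $w_t$ to obtain $H_t$. By Lemma 3.2, we can extend the path to the root of $H_t$ by a piece of $w_{t-1}$-weight at most $\rho$. Let $f_t$ be the function of the extended path.

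The potential drops by at most $K$ per step, so $d(H_q)>0$. Extend the path by a son of the root of $H_q$ that lies in $H_q$, and call the resulting function $f^*$. If $E_t$ is the set on which $f_t$ and $f^*$ differ, then summing over the pieces gives $\sum_t\alpha_t(E_t)\le(q+1)\rho/K$.

Replace the oracles of the hybrid run by $f^*$, one at a time, from last to first. The final state moves by at most

$$2\sum_t\sqrt{\alpha_t(E_t)}\le2\sqrt{q(q+1)\rho/K}\le1/10.$$

The same bound holds with $f_q$ in place of $f^*$. So the output distributions on $f_q$ and $f^*$ have variation distance at most $1/5$. Correctness requires at least $1/3$. ∎

## 6. LATTICES IN WHICH RANDOMIZATION HELPS

THEOREM 6.1. *For every large $n$ there is a lattice $L_n$, with at most two sons per element, such that $D(L_n)=\Theta(n)$ and a zero-error algorithm finds local minima with $O(\sqrt{n\log\log n})$ expected queries. Moreover, $Q(L_n)=O((n\log\log n)^{1/3})$.*

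We start from a graph $\Gamma$ on $\{1,\dots,n\}$ whose edges go from larger to smaller numbers. It has out-degree $O(\log^2n)$ and the following property.

(E) If $A$ and $A'$ are $s$-element subsets of an interval of at most $8s$ points, and $A$ lies entirely above $A'$, then some edge goes from $A$ to $A'$.

To obtain $\Gamma$, include each edge $(i,j)$ independently with probability $\min\{1,32\ln n/(i-j)\}$. Property (E) fails with probability at most $\sum_{s\ge1}n^{2s}n^{-4s}=o(1)$, and the degree bound follows from Chernoff's inequality. By (E), all the edges $(i,i-1)$ are present.

Call the vertices of $\Gamma$ *hubs*. Replace the edges leaving each hub $i\ge2$ by a binary tree rooted at $i$, of depth at most $h=O(\log\log n)$. The tree has one leaf, distinct from the root, for each edge $(i,j)$. The only son of this leaf is hub $j$. The resulting graph is $L_n$.

Every edge of $L_n$ is a cover relation, since either its head has only one parent or its tail has only one son. To see that joins exist, let $x$ and $y$ lie in the trees of hubs $i\ge j$. Every element above $x$ is either on the tree path from $x$ to $i$, or above $i$. Since $i$ is above $y$, the lowest element of this path that is above $y$ is the join. Hub 1 is the least element, so $L_n$ is a lattice.

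### 6.1. Upper Bound

Descend from $u_0$ until a hub or a local minimum is reached. From a hub, query each lower hub independently with probability $p$. Then descend from the lowest hub known to be positive.

The expected number of positive hubs below that hub is at most $1/p$, and the descent spends $O(h)$ queries per hub visited. The expected total is $O(pn+h/p)$. Taking $p=\sqrt{h/n}$ gives the randomized bound, and taking $p=1$ gives $D(L_n)=O(n)$.

For the quantum bound we follow Aaronson [1]. The minimum of $k$ values can be found with $O(\sqrt k)$ quantum queries and any constant error [11]. Finding the lowest positive sample in this way gives a total of $O(\sqrt{pn}+h/p)$. This is $O((nh)^{1/3})$ for $p=(nh)^{2/3}/n$.

### 6.2. Lower Bound for Deterministic Algorithms

Given a set $Z$ of hubs, call a hub *good* if every interval containing it has at most a quarter of its points in $Z$. The next lemma is a version of the argument of [13].

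LEMMA 6.1. *At most $8|Z|$ hubs are not good. Any two good hubs are joined by a path in $\Gamma$ that avoids $Z$.*

*Proof.* Take a minimal cover of the hubs that are not good by intervals in which $Z$ has density above $1/4$. Each point is covered at most twice, so the total length is at most $8|Z|$.

Let $x$ be good. We claim that, for each $r\le x$, more than half of the interval $(x-r,x]$ is reachable from $x$ avoiding $Z$. This is clear for $r\le2$. For $r\ge3$ let $s=\lceil r/8\rceil$, so that $2s<r$. By induction, at most $s-1$ of the top $2s$ points are unreachable. By (E), at most $s-1$ of the remaining points are both unreachable and outside $Z$. So at most $2(s-1)+r/4<r/2$ points are unreachable.

The same argument applies with the edges reversed. Thus, for good $x>y$, more than half of $[y,x]$ is reachable from $x$, and more than half reaches $y$. Some point does both. ∎

The adversary lets $Z$ be the set of hubs whose trees have been queried, and maintains a path from hub $n$ to the highest good hub. When a query enlarges $Z$, the old and the new highest good hubs are both good for the old $Z$. The adversary extends the path between them, avoiding the old $Z$, and answers according to the extended path. All earlier answers remain valid.

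After at most $(n-2)/8$ queries, two good hubs remain. Hence two path functions with different local minima are consistent with all the answers. This proves $D(L_n)=\Omega(n)$, already for path functions, and completes the proof of Theorem 6.1. ∎

### 6.3. The Same Gap in the Boolean Lattice

For $S\subseteq\{0,1\}^k$, let $\mathcal F_S$ be the class of functions that vanish outside $S$. Theorem 4.1, applied to the subgraph induced by $S$, bounds the saving for every such class. The bound is tight here too.

COROLLARY 6.1. *There is a set $S\subseteq\{0,1\}^k$, with $k=O(n\log^2n)$, for which finding local minima in $\mathcal F_S$ takes $\Theta(n)$ deterministic queries and $O(\sqrt{n\log\log n})$ expected zero-error queries.*

*Proof.* Number the elements of $L_n$ from the bottom, along a linear extension. Give element $i$ a block of variables: one variable $c_i$, and a pair $a_e,b_e$ for each edge $e$ leaving $i$. Represent $i$ by the point $\chi_i$ that is 1 exactly on blocks $1,\dots,i$.

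Represent $e=(i,j)$ by a path from $\chi_i$ to $\chi_j$. It flips $a_e$ first, and it flips $c_i$ and then $b_e$ last. In every other pair that it flips, $b_{e'}$ comes before $a_{e'}$. Let $S$ be the union of these paths.

The interior points of the path of $e$ are exactly the points of $S$ with $(a_e,b_e)=(0,1)$. Hence interior points of different paths are not adjacent. An interior point adjacent to some $\chi_l$ agrees with it outside the pair of $e$. The $c$-variables then force the two points to form the first or last step of the path. No two points $\chi_l$ are adjacent. So $S$ induces a subdivision of $L_n$.

A path function $f$ of $L_n$ lifts to a path function on $S$, whose value inside the edge $(i,j)$ is $f(i)\wedge f(j)$. This transfers the lower bound, with a loss of a factor of two.

For the upper bounds, suppose that an interior point of an edge is positive and the lower end of that edge is not. Then binary search finds a local minimum with $O(\log n)$ queries. So we may start at some $\chi_i$, run the algorithm of Section 6.1 on the points $\chi_l$, query the sons of its output in $S$, and finish by binary search if one of them is positive. ∎

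## APPENDIX A

### Proof of Lemma 4.1

Assume that the adversary has no strategy of cost at most $5000\ell$. We first show that light sets at the top of $H$ can then be discarded with little loss of potential (Section A.1). We strengthen this for sets in which balls of constant radius are light (Section A.2). Finally, heavy balls would give the adversary a strategy, so the whole top of $H$ can be discarded cheaply, which is impossible (Section A.3).

All sets, paths, and distances are taken inside $H$, and $\ell$ is sufficiently large. The weight of the root of $H$ affects neither tightness nor cost, so we set it to 0. Put

$$\rho=13\ell,\qquad M=\ell^4.$$

By Lemma 3.2, $w\le1/2$ on $H$, and every vertex is within $w$-distance $\rho$ of the root. Every tightening below uses total weight at most $B^3$, so it also yields a set of radius at most $\rho$.

### A.1. Removing Sets

A *state* is a rooted subset of $H$, or the empty set. Define $\mathrm{loss}(\emptyset)=B$, and $\mathrm{loss}(X)=\phi_w(H)-\phi_w(X)$ for rooted $X$. Since $H$ is $2w$-tight, every rooted $X$ has $d(H)-d(X)\ge2w(H\setminus X^-)$. Therefore

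$$w(H\setminus X^-)\le\mathrm{loss}(X),\qquad d(H)-d(X)\le2\,\mathrm{loss}(X). \tag{A.1}$$

In particular, the adversary may name any rooted set of loss at most $B$.

We say that $Y$ can be *removed* from a state $X$ at *price* $c$ if some state $X'\subseteq X\setminus Y$ has $\mathrm{loss}(X')\le\mathrm{loss}(X)+c$. The prices of successive removals add up.

We say that $Y$ is *on top* in $X$ if no edge goes from $X\setminus Y$ to $X\cap Y$. Then every path in $X$ that ends in $Y$ lies in $Y$, and $Y$ remains on top in every smaller state.

LEMMA A.1. *Let $X$ be a state.*

*(i) Let $Y$ be on top in $X$. Let $\psi$ be a weight function such that every path $p$ in $Y$ with $\psi(p)\le1$ has $w(p)\le1$. Then $Y$ can be removed at price $\rho(\psi(Y)+M)$.*

*(ii) Any set $Z$ can be removed at price $|Z|+\rho M$.*

*Proof.* We may assume that $X$ is nonempty.

(i) Set $\psi$ to 0 outside $Y$, and let $c$ be the stated price. If $\mathrm{loss}(X)+c\ge B$, take the empty state. Otherwise, suppose that $Y$ cannot be removed at price $c$. We describe a strategy for the adversary.

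Let $X_0=X$. In round $i$, tighten $X_{i-1}$ with respect to $w_i=w+\rho(\psi+z_i)$, obtaining $X_i$, and move to its root. Tightening does not lower the potential, and adding weight lowers it by at most the amount added. Hence

$$\phi_w(X_i)\ge\phi_{w_i}(X_i)\ge\phi_w(X)-c.$$

By our supposition $X_i$ meets $Y$, so its root is in $Y$.

The first piece costs at most $\rho$. For $2\le i\le\ell$, Lemma 3.2 provides a piece $p_i$ inside $X_{i-1}$ with $w_{i-1}(p_i)\le\rho$. It lies in $Y$ and has $(\psi+z_{i-1})(p_i)\le1$, so it costs at most 2. Finally, name $X_\ell$; the last piece costs at most $\rho$. The total is at most $28\ell$, contrary to our assumption.

(ii) Let $z\in X^-$. By Lemma 3.1 with $s=1$, some rooted $X'\subseteq X$ has $d(X')\ge d(X)-1$, and either omits $z$ or has $z$ as its root. Its loss is at most $\mathrm{loss}(X)+1$. Repeat until no vertex other than the root is in $Z$. Then remove the root by (i), with $\psi=0$. ∎

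We also need the standard way of cutting at random thresholds.

LEMMA A.2. *Let $\omega$ be a weight function. Let $g:I\to\mathbb R\cup\{-\infty\}$ satisfy $g(x)\le g(u)+\omega(x)$ for every edge $(u,x)$ inside $I$. There are a partition of $\mathbb R$ into half-open intervals of length 20 and a set $Z\subseteq I$, with $|Z|\le\omega(I)/20$, such that every edge inside $I$ along which $g$ moves to a higher interval ends in $Z$.*

*Proof.* Use the breakpoints $\theta+20\mathbb Z$, with $\theta$ uniform in $[0,20)$ and intervals closed on the left. Put $x$ in $Z$ if $(g(x)-\omega(x),g(x)]$ contains a breakpoint. This has probability at most $\omega(x)/20$. ∎

We call the preimages of the intervals *classes*; the value $-\infty$ forms a lowest class. Suppose that $I$ is on top in the current state. Once $Z$ and all higher classes have been removed, the next class is on top.

### A.2. Sets of Slow Growth

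LEMMA A.3. *Let $y$ be a weight function and $\omega=w+y$. Let $C\subseteq H$ be such that*

$$w\big(\{x\in C:\mathrm{dist}_\omega(u,x)\le4400\}\big)\le\ell^{10}\quad\text{for all }u\in C. \tag{A.2}$$

*Then $C$ can be removed from any state in which it is on top at price $0.4\,w(C)+2\rho\,y(C)+\sqrt B$.*

*Proof.* Call $(\mu,\kappa,a)$ *valid* if every $Y\subseteq C$ can be removed, from any state in which it is on top, at price $\mu w(Y)+\kappa y(Y)+a$. Lemma A.1(i), with $\psi=w$, shows that $(\rho,\rho,\rho M)$ is valid. Let $k=\lceil\sqrt\ell\rceil$.

*Claim.* If $(\mu,\kappa,a)$ is valid, with $\mu\le\rho\le\kappa$ and $a\ge\rho M$, then $(0.6\mu+0.15,\ \kappa+1,\ a\ell^{2k})$ is valid.

After $O(\log\ell)$ applications of the claim we have $\mu\le0.4$, $\kappa\le2\rho$, and $a=2^{O(\sqrt\ell\log^2\ell)}\le\sqrt B$. So it suffices to prove the claim. Let $Y\subseteq C$ be on top in the current state.

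*Step 1: a smoothed ball size.* Let $\beta=\ell^{1/400}$. For $u\in Y$ and $I\subseteq Y$ define

$$\sigma(u,I)=\max\Big\{\sum_{x\in J}w(x)\,\beta^{-\mathrm{dist}_\omega(u,x)}:\ J\subseteq I,\ w(J)\le\ell^{10}\Big\}.$$

This quantity is monotone in $I$ and lies in $[0,\ell^{10}]$. By the triangle inequality,

$$\sigma(u,I)\ge\beta^{-\mathrm{dist}_\omega(u,x)}\sigma(x,I). \tag{A.3}$$

For disjoint $I',I''\subseteq I$ we also have

$$\sigma(u,I)\ge\sigma(u,I')+\sigma(u,I'')-2/\ell. \tag{A.4}$$

Indeed, take the two optimal sets and drop their vertices at distance more than 4400 from $u$. Each sum decreases by at most $\ell^{10}\beta^{-4400}=1/\ell$. By (A.2), the union of what remains is an admissible set $J$.

*Step 2: choosing a scale.* The *position* of $x\in Y$ is the $w$-weight of the vertices of $Y$ that precede it. For $0\le i\le k$ let $b_i=a\ell^{2i}$. An *$i$-cell* is a nonempty set consisting of the vertices whose positions lie in one interval $[jb_i,(j+1)b_i)$. The cells are nested, each $i$-cell has $w$-weight at most $2b_i$, and there are at most $w(Y)/b_i+1$ of them. Let $I_i(u)$ be the $i$-cell containing $u$.

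The numbers $F_i(u)=\ln(1+\sigma(u,I_i(u)))$ are nonnegative, nondecreasing in $i$, and $O(\log\ell)$. So we can fix $i\ge1$ such that

$$\sum_{u\in Y}w(u)\big(F_i(u)-F_{i-1}(u)\big)=O\big(w(Y)\log\ell/\sqrt\ell\big).$$

Call $u$ *typical* if $F_i(u)-F_{i-1}(u)\le\ell^{-2/5}$, and let $N$ be the set of the other vertices of $Y$. Then $w(N)\le0.1\,w(Y)$. Every typical $u$ satisfies

$$\sigma(u,I_i(u))-\sigma(u,I_{i-1}(u))\le\ell^{-2/5}\big(1+\sigma(u,I_i(u))\big). \tag{A.5}$$

*Step 3: splitting a cell into classes.* We remove the $i$-cells in order, so that each is on top when its turn comes. For a cell $I$, (A.3) lets us apply Lemma A.2 to $g=\log_\beta\sigma(\cdot,I)$. Remove the resulting set $Z$, at price $\omega(I)/20+a$. We then remove the classes in decreasing order.

Call a class *rich* if its interval meets $[-3,\infty)$. Since $g\le4000$, there are $O(1)$ nonempty rich classes. Their vertices satisfy $\sigma(\cdot,I)\ge\beta^{-23}\ge\ell^{-1/10}$. We treat them in Steps 4 and 5.

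The remaining classes are removed last, all together. Let $P_0$ be their union, so that $\sigma(\cdot,I)<\beta^{-3}$ on $P_0$. Suppose that a path in $P_0$ starting at $u$ had $y$-weight at most 1 and $w$-weight above 1. Its shortest prefix of $w$-weight above 1 would have $\omega$-weight at most $5/2$. This would give $\sigma(u,I)\ge\beta^{-5/2}$, which is impossible. Hence Lemma A.1(i) applies with $\psi=y$, and removes $P_0$ at price at most $\kappa y(P_0)+a$.

*Step 4: the halves of a rich class are far apart.* Split a rich class $P$, at a boundary between $(i-1)$-cells, into an earlier part $P_1$ and a later part $P_2$. We can do this so that each has $w$-weight at most $w(P)/2+2b_{i-1}$.

Let $u\in P_1$ and $x\in P_2$ be typical. We show that $\mathrm{dist}_\omega(u,x)>20$. By (A.5) and richness, for each $v\in\{u,x\}$,

$$\sigma(v,I)-\sigma(v,I_{i-1}(v))\le2\ell^{-3/10}\sigma(v,I).$$

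Also $\sigma(x,I)\ge\beta^{-20}\sigma(u,I)$, because $u$ and $x$ are in the same class. If the distance were at most 20, then (A.3) would give

$$\sigma(u,I_{i-1}(x))\ge\tfrac12\beta^{-20}\sigma(x,I)\ge\tfrac12\ell^{-1/10}\sigma(u,I).$$

But $I_{i-1}(u)$ and $I_{i-1}(x)$ are disjoint, so (A.4) and richness give

$$\sigma(u,I_{i-1}(x))\le2\ell^{-3/10}\sigma(u,I)+2/\ell\le4\ell^{-3/10}\sigma(u,I).$$

These bounds are incompatible for large $\ell$.

*Step 5: paying for only one half.* On $P$, let $g'$ be the $\omega$-distance from the set $P_1\setminus N$, truncated at 20. Apply Lemma A.2 to $g'$, and remove the resulting set at price $\omega(P)/20+a$. Let $A$ be the class whose interval contains 0. By Step 4,

$$P_1\setminus N\ \subseteq\ A\ \subseteq\ P_1\cup(P_2\cap N).$$

In the current state no edge goes from $A$ to $P\setminus A$, and no edge goes from $P_2$ to $P_1$. So $P_1\setminus A$, which is contained in $N$, is on top. Remove it using the valid triple.

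If the state still meets $P$, then its root lies in $A$ or in $P_2$. What remains of $P$ is reachable from the root inside $P$, so it is contained in $A$ or in $P_2$, respectively. Remove it using the valid triple again. The two sets removed with the triple are disjoint. Hence the total price for $P$ is at most

$$\frac{\omega(P)}{20}+\mu\Big(\frac{w(P)}2+w(P\cap N)+2b_{i-1}\Big)+\kappa y(P)+3a.$$

*Step 6: summing up.* The price for the cell $I$ is at most

$$\frac{\omega(I)}{10}+\mu\Big(\frac{w(I)}2+w(I\cap N)\Big)+\kappa y(I)+O(\ell b_{i-1}).$$

The last term is at most $b_i/20$. Summing over the at most $w(Y)/b_i+1$ cells gives at most

$$(0.6\mu+0.15)\,w(Y)+(\kappa+1)\,y(Y)+b_k.$$

This proves the claim and the lemma. ∎

### A.3. Completing the Proof

For a weight function $y$ and $0\le j\le\ell$, we define a number $c^y_j(u)\in[0,\infty]$ that estimates the cost of playing $j$ more rounds from $u$:

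$$c_0^y(u)=\min_{\substack{X\text{ rooted}\\ \mathrm{loss}(X)\le B}}\ \max_{x\in X}\ \mathrm{dist}_{w+y}(u,x),$$

$$c_{j+1}^y(u)=\min_{Y:\ w(Y)\ge\ell^9}\ \max_{x\in Y}\ \big(\mathrm{dist}_{w+y}(u,x)+c_j^y(x)\big).$$

An empty minimum is $\infty$. These numbers are nondecreasing in $y$. For every edge $(u,x)$ they satisfy $c_j^y(u)\le(w+y)(x)+c_j^y(x)$.

Let $U$ be the set of vertices that reach the root of some rooted set of loss at most $B$. It is on top in $H$. The function $c_0^y$ is finite on $U$, and every $c_j^y$ is infinite outside $U$. Among the rooted sets of loss at most $B$, take a set $X$ whose root is last in the fixed order. Then $U\subseteq H\setminus X^-$, so (A.1) gives $w(U)\le B$.

We first choose $y$ so that the opponent can affect only a small part of $U$. Let

$$\Psi(y)=\sum_{j=0}^{\ell}\sum_{x\in U}w(x)\min\{c_j^y(x),\ell^2\},$$

so that $0\le\Psi\le(\ell+1)\ell^2B$. Start with $y=0$. As long as some weight function $z$ with $|z|\le M$ has $\Psi(y+z)\ge\Psi(y)+\ell^9$, replace $y$ by $y+z$. The process stops with $|y|\le2B/\ell^2$. Fix this $y$, and put $\omega=w+y$. Since every summand of $\Psi$ is monotone, the stopping rule implies:

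(S) If $|z|\le M$, $w(Y)\ge\ell^9$, and $c_j^y\le\ell^2-1$ on $Y$, then some $x\in Y$ has $c_j^{y+z}(x)\le c_j^y(x)+1$.

Let $r=4420$.

*Claim.* Every vertex $u$ has $c_\ell^y(u)>r\ell+\rho+20$.

*Proof.* Suppose that $v_0$ violates the claim. The adversary begins its first piece by walking to $v_0$, at cost at most $\rho$. It then keeps the following invariant: if the path ends at $v_i$ after round $i$, then

$$(\text{cost paid since }v_0)+c_{\ell-i}^{y+z_i}(v_i)\le c_\ell^y(v_0)+i.$$

For the next round, put $j=\ell-i-1$, and let $Y$ attain the minimum in $c_{j+1}^{y+z_i}(v_i)$. On $Y$ we have $c_j^y\le c_j^{y+z_i}\le\ell^2-1$. When $z_{i+1}$ is announced, (S) gives a vertex $v_{i+1}\in Y$ with

$$c_j^{y+z_{i+1}}(v_{i+1})\le c_j^{y}(v_{i+1})+1\le c_j^{y+z_i}(v_{i+1})+1.$$

Moving there along a shortest path for $w+y+z_i$ preserves the invariant. At the end, the adversary names a set attaining $c_0^{y+z_\ell}(v_\ell)$. The total cost is at most $2\rho+(r+1)\ell+20\le5000\ell$, contrary to our assumption. ∎

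On $U$ define

$$\pi(u)=\max_{0\le j\le\ell}\big(rj-c_j^y(u)\big).$$

Apply Lemma A.2 to $\pi$ and $\omega$, obtaining a set $Z$ and a partition into classes. Call a class *high* if its interval meets $[-\rho,\infty)$. Since $\pi\le r\ell$, there are $O(\ell)$ nonempty high classes. On each of them $\pi>-\rho-20$, so by the claim the maximum defining $\pi$ is attained at some $j<\ell$.

Every high class $C$ satisfies (A.2). Otherwise there are $u\in C$, an index $j<\ell$, and a set $Y\subseteq C$ with $w(Y)\ge\ell^9$, all of whose vertices are within distance 4400 of $u$ and attain their maximum at $j$. Since $\pi>\pi(u)-20$ on $Y$,

$$c_{j+1}^y(u)<4400+rj-\pi(u)+20=r(j+1)-\pi(u).$$

This contradicts the definition of $\pi(u)$.

Now start from the state $H$, whose loss is 0. Remove $Z$ by Lemma A.1(ii), and then remove the high classes in decreasing order by Lemma A.3. The total price is at most

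$$\frac{B+|y|}{20}+\rho M+0.4B+2\rho|y|+O(\ell\sqrt B)<\frac B2.$$

The resulting state is therefore nonempty, and it contains no vertex of $U$ with $\pi\ge-\rho$. Tighten it with respect to $\omega$. This gives a rooted set of loss at most $B/2+|y|\le B$ and, by Lemma 3.2, of $\omega$-radius at most $\rho$. Its root $u$ lies in $U$ and has $c_0^y(u)\le\rho$. Thus $\pi(u)\ge-\rho$, a contradiction. This proves Lemma 4.1. ∎
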